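# Gaussian Hybrid Networks at Finite Width via Noncommuting Readouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The width of a hybrid quantum-classical neural network is the number $n$ of observables passed from the quantum circuit to the classical layer. Its non-Gaussianity is expected to scale as $1/n$, as in classical networks. We ask how small the non-Gaussianity can be made by choosing the observables. For a Haar-random circuit on qubits with Hilbert space dimension $d$, we determine the order of the smallest single-input four-point vertex over all families of $n$ traceless Hermitian operators. It is $1/n$ up to width $d$ and $d/n^2$ beyond it. On an even number of qubits it reaches zero at width $(1+o(1))d^{3/2}$. The leading constant is also determined along an infinite family of widths. In every dimension, the least width with exactly Gaussian preactivations is $\Theta(d^{3/2})$. The lower bounds come from a cubic trace inequality for the completely positive map generated by the observables, and they are matched by Pauli strings arranged on an ovoid. Joint Gaussianity at two distinct input states requires the full width $d^2-1$.

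## I. Introduction

Much of the analytic theory of neural networks is an expansion around a Gaussian limit. At infinite width the preactivations of a randomly initialized network are Gaussian. At finite width the first correction is a connected four-point function, or vertex, of order one over the width [1, 2].

Liu, Tacchino, Glick, Jiang and Mezzacapo [3] brought this picture to hybrid quantum-classical networks. They identified the width with the dimension $n$ of the space of measured observables, and bounded the vertex by $O(1/n)$ under an orthogonality condition on the quantum outputs. Gaussian limits have since been proved for Haar-random circuits [4] and for wide trained circuits [5], and fourth moments of Pauli features under 4-designs have been bounded [6]. These works take the observables as given. Quantum neurons, however, are all functions of one state, and the choice of observables controls their correlations. How Gaussian can a hybrid layer of a given width be, and at what width does it become exactly Gaussian?

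The second question concerns observables whose squared expectation values have a constant sum on pure states. The closest earlier work treats such identities for Pauli strings.

- Höhn and Wever found them on two qubits [7]. Frembs, Natale, Wever and Höhn derived them from complementary Abelian subgroups and gave a family with $(d+1)(d/2-1)$ terms [8]. Frembs characterized the weighted Pauli identities and related them to symplectic polar spaces [9].
- An unweighted Pauli identity, evaluated on stabilizer states, gives what finite geometers call an $m$-ovoid. Bamberg, Kelly, Law and Penttila bounded the size of these sets from below [10].

In this paper we allow arbitrary traceless observables, and we treat widths at which no exact identity exists. The main result is a lower bound on the vertex of every such family, together with matching constructions. Its starting point is an operator form of the idea behind the bound in [10], that a triangle count is nonnegative. Table I summarizes the outcome.

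| Width | Smallest single-input vertex |
|---|---|
| $n\ll d$ | $(2+o(1))/n$ |
| $d\le n\le(1-\epsilon)d^{3/2}$ | $\Theta(d/n^2)$ |
| $n\ge(d+1)(\sqrt d-1)$ | $0$ |

*Table I. The three regimes for a large even number of qubits and fixed $\epsilon>0$.*

Section II defines and computes the vertex, and Section III optimizes it. Section IV treats exact Gaussianity, Section V gives examples, and Section VI lists open problems. The proofs are in the Supplemental Material (SM).

## II. Theory of the four-point vertex

### A. Readouts

**Definition 1 (Readout).** A readout of width $n$ on $\mathbb C^d$, $d\ge2$, is a family $O=(O_1,\dots,O_n)$ of traceless Hermitian operators, not all zero. For a unit vector $\psi$ we write

$$f_j(\psi)=\langle\psi|O_j|\psi\rangle,\qquad Q(\psi)=\sum_{j=1}^n f_j(\psi)^2 .$$

No orthogonality or normalization is assumed. The trace is removed because an identity component acts as a bias. The single observable $I$ would give a Gaussian layer that ignores its input.

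A hybrid layer [3] prepares $\psi=U|\phi(\mathbf x)\rangle$ and computes the preactivations

$$z_i=\sum_{j=1}^n W_{ij}f_j(\psi)+b_i,\qquad W_{ij}\sim N(0,C_W/n),\quad b_i\sim N(0,C_b),$$

where $C_W>0$ and the weights, the biases and $\psi$ are independent. Given $\psi$, the $z_i$ are independent centered Gaussians of variance $C_WQ(\psi)/n+C_b$. Wick's theorem then gives

$$\mathbb E_{\rm conn}(z_{i}z_{j}z_{k}z_{l})=(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})\frac{C_W^2}{n^2}\operatorname{Var}Q .\tag{1}$$

This can be made small by rescaling the observables, so we normalize it as in the classical theory [2].

**Definition 2 (Vertex and optimal vertex).** For Haar-random $\psi$, set

$$\nu(O)=\frac{\operatorname{Var}Q}{(\mathbb EQ)^2},\qquad \nu_*(n,d)=\min_{O\text{ of width }n}\nu(O).$$

Any ansatz forming a unitary 4-design gives the same value. At zero bias, $3\nu$ is the excess kurtosis of a preactivation. The classical benchmark, $n$ independent standard Gaussian features, has $\nu=2/n$. Since a readout can be padded with zeros, $\nu_*$ is nonincreasing in $n$.

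### B. An exact formula

We attach to a readout two self-adjoint maps on $d\times d$ matrices and one matrix:

$$G(X)=\sum_jO_j\operatorname{tr}(O_jX),\qquad \Phi(X)=\sum_jO_jXO_j,\qquad B=\sum_jO_j^2 .$$

We use $\operatorname{tr}$ for the trace of a matrix, $\operatorname{Tr}$ for the trace of a map, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm of either. Put

$$s=\operatorname{Tr}G=\operatorname{tr}B,\qquad t=\operatorname{Tr}G^2,\qquad h=\tfrac12\|G+\Phi\|_2^2,\qquad \kappa_d=\frac{2d(d+1)}{(d+2)(d+3)} .$$

The constant $\kappa_d$ lies in $[3/5,2)$ and tends to $2$. A standard Haar integration gives the following formula.

**Theorem 1 (Vertex of a general readout).**

$$\nu(O)=\kappa_d\left[\frac{h+2\|B-\frac sdI\|_2^2}{s^2}-\frac1{d(d+1)}\right].\tag{2}$$

For $n$ distinct nonidentity Pauli strings, let $\chi_{ij}=1$ if $O_i$ and $O_j$ commute and $\chi_{ij}=-1$ otherwise. With $\bar\chi=n^{-2}\sum_{i,j}\chi_{ij}$, Eq. (2) becomes

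$$\nu=\kappa_d\left[\frac1n+\frac{\bar\chi}d-\frac1{d(d+1)}\right].\tag{3}$$

The obvious choices follow the classical law. Every commuting readout has $\nu\ge\kappa_d/n$. A uniformly random set of $n\ll d^2$ Pauli strings has mean vertex $(2+o(1))/n$. To improve on this order, a Pauli readout needs an excess of anticommuting pairs that nearly cancels the first term of Eq. (3).

## III. Theory of optimal readouts

### A. General lower bound

Our main theorem limits this cancellation for arbitrary observables.

**Theorem 2 (Unavoidable non-Gaussianity).** Every readout of width $n$ on $\mathbb C^d$ satisfies

$$\nu(O)\ge\kappa_d\left[\max\left\{\frac1n-\frac1d,\ \frac d{n^2}\Big(1-12\sqrt{\frac dn}\Big)\right\}-\frac1{d(d+1)}\right].\tag{4}$$

The mechanism is as follows. A small vertex requires $\Phi$ to cancel $G$, so $\Phi$ must have sizable negative eigenvalues. On the other hand,

$$\operatorname{Tr}\Phi^3=\sum_{i,j,k}|\operatorname{tr}(O_iO_jO_k)|^2\ge0,\tag{5}$$

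so $\Phi$ also has sizable positive eigenvalues. The positive semidefinite map $G$ cannot cancel those. A symmetry exchanging $G$ and $\Phi$ doubles their cost and yields the sharp constant.

### B. Ovoid readouts

Let $q=2^m$ with $m\ge1$, and write $\bar z=z^q$ for $z\in\mathbb F_{q^2}$. On $V=\mathbb F_q\oplus\mathbb F_q\oplus\mathbb F_{q^2}$, consider the nondegenerate alternating $\mathbb F_q$-bilinear form

$$\Omega\big((x,y,z),(x',y',z')\big)=xy'+x'y+z\bar z'+\bar zz' .$$

Its field trace $\omega=\operatorname{Tr}_{\mathbb F_q/\mathbb F_2}\Omega$ is a symplectic form on $V\cong\mathbb F_2^{4m}$. A symplectic basis therefore labels the Pauli strings on $2m$ qubits as $P_v$, with $P_vP_w\propto P_{v+w}$ and $P_vP_w=(-1)^{\omega(v,w)}P_wP_v$.

**Definition 3 (Ovoid readout).** Let $S_q$ consist of the nonzero $\mathbb F_q$-multiples of the $q^2+1$ vectors

$$v_\infty=(0,1,0),\qquad v_z=(1,z\bar z,z)\quad(z\in\mathbb F_{q^2}).$$

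For $d=2^k\ge q^2$, the ovoid readout consists of all $P_v\otimes D$ with $v\in S_q$ and $D\in\{I,Z\}^{\otimes(k-2m)}$.

**Theorem 3 (Vertex of the ovoid readout).** This readout has

$$n=\frac{(q-1)(q^2+1)}{q^2}\,d,\qquad \nu=\kappa_d\left[\frac1{d(q^2+1)}-\frac1{d(d+1)}\right].\tag{6}$$

The vectors above form the classical elliptic ovoid [11]. The vanishing of $\nu$ at $d=q^2$ is also an instance of [8, Theorem 3], and we claim no novelty for that case.

### C. The optimal law

**Theorem 4 (Optimal non-Gaussianity on qubits).** Let $d$ be a power of two.

(a) If $n/d\to0$, then $\nu_*(n,d)=(2+o(1))/n$.

(b) For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for all sufficiently large $d$ and all $n\le(1-\epsilon)d^{3/2}$,

$$c_\epsilon\min\Big\{\frac1n,\frac d{n^2}\Big\}\le\nu_*(n,d)\le16\min\Big\{\frac1n,\frac d{n^2}\Big\}.$$

(c) At the widths in Eq. (6), as $q\to\infty$ and uniformly in $d>q^2$,

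$$\nu_*(n,d)=\big(2+O(q^{-1/2})\big)\Big(\frac d{n^2}-\frac1{d^2}\Big).$$

Three points help to read this result.

- The $1/n$ law is optimal up to widths of order $d$. Beyond that scale it can be beaten by a factor of order $n/d$.
- The gain comes from violating the orthogonality condition of [3]. That condition makes the $f_j^2$ uncorrelated, whereas an optimal readout makes them negatively correlated on average.
- At the widths in (c), unequal weights, nonorthogonal operators and non-Pauli operators give no improvement at leading order.

## IV. Exact Gaussianity at finite width

### A. The Gaussian width

**Definition 4 (Gaussian readout).** A readout is Gaussian if $\nu(O)=0$, or equivalently if $Q$ is constant on pure states. The least width of a Gaussian readout on $\mathbb C^d$ is denoted by $n_G(d)$.

By Eq. (1), this condition is necessary for a preactivation to be Gaussian under a Haar-random ansatz. It is also sufficient for every ansatz, because the conditional law of the $z_i$ no longer depends on $\psi$. In particular, suppose that every layer of a deep hybrid network has a Gaussian readout. Then at initialization, for each fixed input, all preactivations in all layers are independent Gaussians, whatever the circuits, feature maps and activations.

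**Theorem 5 (Width needed for exact Gaussianity).** For every $d\ge2$,

$$(d+1)\Big(\sqrt{d+\tfrac94}-\tfrac32\Big)\le n_G(d)\le12\,d^{3/2}.\tag{7}$$

If $d$ is a power of four, then $n_G(d)\le(d+1)(\sqrt d-1)$, and hence $n_G(d)=d^{3/2}-O(d)$.

For unweighted sets of Pauli strings, the lower bound in Eq. (7) is the binary symplectic case of the $m$-ovoid bound in [10]. Theorem 5 shows that the same inequality holds for all observables in all dimensions.

There is also a geometric reading. The expectation values of traceless observables are the first eigenfunctions of the Laplacian on $\mathbb{CP}^{d-1}$. Thus $n_G(d)-1$ is the least dimension of a sphere that receives a first eigenmap from $\mathbb{CP}^{d-1}$, and Theorem 5 determines its order. Related range questions for maps between spheres are studied in [12].

### B. Absence of improvement for two inputs

For two input states with fidelity $F=|\langle\psi|\varphi\rangle|^2$, the random covariance of the preactivations is governed by $K(\psi,\varphi)=\sum_jf_j(\psi)f_j(\varphi)$. For Haar-random $U$ define

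$$\nu_2(F)=\frac{\operatorname{Var}K(U\psi,U\varphi)}{(\mathbb EQ)^2},\qquad \Delta=\frac t{s^2}-\frac1{d^2-1}.$$

**Theorem 6 (Two-input sum rule).** For every readout, the average over the fidelity of two independent Haar states is

$$\mathbb E_F\,\nu_2(F)=\Delta\ge\frac1n-\frac1{d^2-1}.$$

For a Gaussian readout,

$$\nu_2(F)=\frac{d+1}{d-1}(1-F)^2\Delta .$$

Consequently, under a Haar-random ansatz, a preactivation can be jointly Gaussian at two distinct states only if $n\ge d^2-1$.

A Gaussian readout therefore removes the kernel fluctuations on the diagonal and suppresses them for nearby inputs. For typical pairs, the $1/n$ law persists until $n$ is of order $d^2$.

## V. Examples

Table II evaluates Theorem 5. On two qubits the bounds agree, so $n_G(4)=5$. On ten qubits the ovoid is within $2\%$ of the optimum over all Hermitian readouts.

| Qubits | Lower bound | Ovoid | Family of [8] | Full width |
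|---|---|---|---|---|
| 2 | 5 | 5 | 5 | 15 |
| 4 | 48 | 51 | 119 | 255 |
| 6 | 432 | 455 | 2,015 | 4,095 |
| 8 | 3,745 | 3,855 | 32,639 | 65,535 |
| 10 | 31,299 | 31,775 | 523,775 | 1,048,575 |

*Table II. Widths of Gaussian readouts.*

Below the threshold, ten qubits and $q=8$ give $n=7280$ and $\nu\approx2.8\times10^{-5}$. The classical value at this width is $2/n\approx2.7\times10^{-4}$.

## VI. Conclusions and open problems

The single-input statistics of a hybrid layer have two characteristic widths below $d^2$. At width $d$, noncommutativity starts to reduce the non-Gaussianity. At width of order $d^{3/2}$, it can remove it. These results concern exact expectation values at initialization, and they do not remove the exponential concentration of individual Pauli expectations in random circuits. Several questions remain.

- Is the ovoid exactly optimal when $d=4^m$? The first undecided case is $48\le n_G(16)\le51$.
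- The leading constant of $\nu_*$ is undetermined for $n$ proportional to $d$, and between the widths in Eq. (6).
- Our lower bounds use complex states. A bilinear formula $|x|^2|y|^2=\sum_jg_j(x,y)^2$ with $x,y\in\mathbb R^r$ gives a readout $(|x|^2-|y|^2,2g_1,2g_2,\dots)$ with constant $Q$ on real states. A real analogue of Eq. (7) would therefore give a lower bound for Hurwitz's sum-of-squares problem.
- Can the readout also suppress the quantum meta-kernel of [3], which controls feature learning during training?

## References

[1] S. Yaida, *Non-Gaussian processes and neural networks at finite widths*, Mathematical and Scientific Machine Learning, PMLR (2020), pp. 165–192.

[2] D. A. Roberts, S. Yaida and B. Hanin, *The Principles of Deep Learning Theory*, arXiv:2106.10165.

[3] J. Liu, F. Tacchino, J. R. Glick, L. Jiang and A. Mezzacapo, *Representation learning via quantum neural tangent kernels*, arXiv:2111.04225.

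[4] D. García-Martín, M. Larocca and M. Cerezo, *Quantum neural networks form Gaussian processes*, arXiv:2305.09957.

[5] F. Girardi and G. De Palma, *Trained quantum neural networks are Gaussian processes*, arXiv:2402.08726.

[6] S. Meyer, A. E. Yilmaz, A. Lucchi, F. Tacchino and F. Scala, *Shaping double descent in quantum extreme learning through model design*, arXiv:2610.06581.

[7] P. A. Höhn and C. S. P. Wever, *Quantum theory from questions*, Phys. Rev. A **95**, 012102 (2017).

[8] M. Frembs, G. Natale, C. S. P. Wever and P. A. Höhn, *Maximal complementarity in the n-qubit Pauli group*, arXiv:2607.24988.

[9] M. Frembs, *An algebraic characterisation of n-qubit pure-state invariants*, arXiv:2610.36076.

[10] J. Bamberg, S. Kelly, M. Law and T. Penttila, *Tight sets and m-ovoids of finite polar spaces*, J. Combin. Theory Ser. A **114**, 1293 (2007).

[11] S. E. Payne and J. A. Thas, *Finite Generalized Quadrangles*, 2nd ed. (EMS, 2009).

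[12] G. Toth, *Universal constraints on the range of eigenmaps and spherical minimal immersions*, Trans. Amer. Math. Soc. **351**, 1423 (1999).

[13] A. A. Mele, *Introduction to Haar measure tools in quantum information: a beginner's tutorial*, arXiv:2307.08956.

---

# Supplemental Material

## I. Details on the four-point vertex

### A. General setup

Matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}X^\dagger Y$. Maps on matrices carry the induced Hilbert–Schmidt inner product, and $\|\cdot\|$ denotes the operator norm. For Hermitian $A$ define the self-adjoint maps

$$\mathcal R_A(X)=A\operatorname{tr}(AX),\qquad \mathcal S_A(X)=AXA .$$

In the basis of matrix units their entries are

$$(\mathcal R_A)_{ab,a'b'}=A_{ab}A_{b'a'},\qquad(\mathcal S_A)_{ab,a'b'}=A_{aa'}A_{b'b}.\tag{S1}$$

The realignment $(T^\sharp)_{ab,a'b'}=T_{aa',bb'}$ permutes entries and is its own inverse. It is thus a self-adjoint isometry of the space of maps, and it exchanges $\mathcal R_A$ and $\mathcal S_A$.

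For any Hermitian family, traceless or not, it follows that $\Phi=G^\sharp$ and that $E=G+\Phi$ satisfies $E^\sharp=E$. In particular $\operatorname{Tr}\Phi^2=t$, and

$$t=\sum_{i,j}(\operatorname{tr}O_iO_j)^2,\qquad h=t+\operatorname{Tr}(G\Phi)=t+\sum_{i,j}\operatorname{tr}(O_iO_jO_iO_j).\tag{S2}$$

Since $G$ is positive semidefinite of rank at most $n$,

$$t\ge s^2/n .\tag{S3}$$

The map $X\mapsto MXM^\dagger$ has trace $|\operatorname{tr}M|^2$. Taking $M=O_iO_jO_k$ and summing proves Eq. (5).

For Hermitian $A_\ell$ we also have

$$\Big\|\sum_\ell\mathcal S_{A_\ell}\Big\|\le\Big\|\sum_\ell A_\ell^2\Big\|.\tag{S4}$$

Indeed, $\langle X,\sum_\ell A_\ell XA_\ell\rangle=\sum_\ell\langle A_\ell X,XA_\ell\rangle$. Both $\sum_\ell\|A_\ell X\|_2^2$ and $\sum_\ell\|XA_\ell\|_2^2$ are at most $\|\sum_\ell A_\ell^2\|\,\|X\|_2^2$, so Cauchy–Schwarz gives the claim.

### B. Proof of Theorem 1

The Haar average of $|\psi\rangle\langle\psi|^{\otimes k}$ is the sum of the $k!$ permutation operators divided by $d(d+1)\cdots(d+k-1)$ [13]. For traceless observables, only permutations without fixed points contribute. Hence

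$$\mathbb Ef_if_j=\frac{\operatorname{tr}O_iO_j}{d(d+1)},\qquad \mathbb EQ=\frac s{d(d+1)}.\tag{S5}$$

The three double transpositions and six four-cycles give

$$\mathbb Ef_i^2f_j^2=\frac{\operatorname{tr}O_i^2\operatorname{tr}O_j^2+2(\operatorname{tr}O_iO_j)^2+4\operatorname{tr}(O_i^2O_j^2)+2\operatorname{tr}(O_iO_jO_iO_j)}{d(d+1)(d+2)(d+3)} .$$

Summing and using (S2),

$$1+\nu=\frac{\kappa_d}2\left[1+\frac{2h+4\operatorname{tr}B^2}{s^2}\right].$$

Substituting $\operatorname{tr}B^2=s^2/d+\|B-\frac sdI\|_2^2$ and $2/\kappa_d=1+\frac4d+\frac2{d(d+1)}$ gives Eq. (2). ∎

For Pauli strings, $B=nI$, $s=nd$ and $h=nd^2+n^2d\bar\chi$, which gives Eq. (3). For a commuting readout, $h=t+\operatorname{tr}B^2\ge s^2/n+s^2/d$, so $\nu\ge\kappa_d/n$.

Finally, the signs between one nonidentity Pauli string and the other $d^2-2$ sum to $-2$. A uniformly random $n$-subset therefore has $\mathbb E\bar\chi=\frac1n\big(1-\frac{2(n-1)}{d^2-2}\big)$, and

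$$\mathbb E\nu=\kappa_d\Big(1+\frac d{d^2-2}\Big)\Big(\frac1n-\frac1{d^2-1}\Big).$$

## II. Details on the general lower bound

The two lemmas below hold for all Hermitian families. This matters because compression does not preserve tracelessness.

For a map $T$ on matrices, define its partial trace $\operatorname{ptr}T$ by

$$v^\dagger(\operatorname{ptr}T)v=\sum_{a=1}^d\langle ve_a^\dagger,T(ve_a^\dagger)\rangle .$$

The right side does not depend on the orthonormal basis $(e_a)$. The operation preserves the positive semidefinite order, and it satisfies $\operatorname{tr}\operatorname{ptr}T=\operatorname{Tr}T$ and $\operatorname{ptr}\mathcal R_A=A^2$. Set

$$C=\operatorname{ptr}(\Phi^2),\qquad\text{so that}\quad C\ge0,\quad\operatorname{tr}C=t .$$

### A. The cubic inequality

**Lemma 1.** If $B\le\beta I$ and $C\le\gamma I$ with $\beta>0$, then

$$\max\{t-h,0\}^3\le s\,t\,h\,\min\{2\beta,\ \beta+2\gamma/\beta\}.$$

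*Proof.* Write $\Phi=\Phi_+-\Phi_-$ for the spectral decomposition into positive and negative parts, and let $p_k=\operatorname{Tr}\Phi_+^k$.

We first bound $p_3$ from below. By (S2) and Hölder's inequality,

$$t-h=-\operatorname{Tr}(G\Phi)\le\operatorname{Tr}(G\Phi_-)\le(\operatorname{Tr}G^{3/2})^{2/3}(\operatorname{Tr}\Phi_-^3)^{1/3}.$$

Cauchy–Schwarz gives $(\operatorname{Tr}G^{3/2})^2\le st$, and Eq. (5) gives $\operatorname{Tr}\Phi_-^3\le p_3$. Therefore

$$\max\{t-h,0\}^3\le s\,t\,p_3 .\tag{S6}$$

We now bound $p_3$ from above in two ways. Since $G\ge0$, we have $p_2\le\langle E,\Phi_+\rangle\le\sqrt{2hp_2}$, so $p_2\le2h$. By (S4), $\|\Phi\|\le\beta$. This gives the first bound, $p_3\le2\beta h$, and also $p_4\le\beta p_3$.

For the second bound, let $Y=\Phi_+^2$. The map $\Phi$ is self-adjoint and preserves Hermiticity, so it has an orthonormal eigenbasis of Hermitian matrices $A_\ell$, with eigenvalues $\lambda_\ell$. Then

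$$Y=\sum_{\lambda_\ell>0}\lambda_\ell^2\mathcal R_{A_\ell},\qquad Y^\sharp=\sum_{\lambda_\ell>0}\lambda_\ell^2\mathcal S_{A_\ell}.$$

By (S4) and $0\le Y\le\Phi^2$, we have $\|Y^\sharp\|\le\|\operatorname{ptr}Y\|\le\|C\|\le\gamma$. Hence $\langle Y,Y^\sharp\rangle\le\gamma p_2\le2\gamma h$.

Using $G\ge0$ and $E^\sharp=E$,

$$p_3\le\langle E,Y\rangle=\big\langle E,\tfrac12(Y+Y^\sharp)\big\rangle .$$

Cauchy–Schwarz now yields

$$p_3^2\le2h\cdot\tfrac12\big(p_4+\langle Y,Y^\sharp\rangle\big)\le\beta hp_3+2\gamma h^2 .$$

If $p_3>\beta h$, dividing by $p_3$ gives $p_3\le(\beta+2\gamma/\beta)h$. Otherwise that inequality is immediate. Inserting both upper bounds into (S6) proves the lemma. ∎

### B. Compression

**Lemma 2.** Let $\Pi$ be an orthogonal projector on $\mathbb C^d$, and let primes refer to the family $O_j'=\Pi O_j\Pi$. Then

$$h'\le h,\qquad B'\le\Pi B\Pi,\qquad C'\le\Pi C\Pi,\qquad s-2\operatorname{tr}\big((I-\Pi)B\big)\le s'\le s .$$

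*Proof.* The map $\mathcal P(X)=\Pi X\Pi$ is an orthogonal projector on matrices. We have $G'=\mathcal PG\mathcal P$ and $\Phi'=\mathcal P\Phi\mathcal P$, so $h'\le h$.

Next, $\Pi O_j\Pi O_j\Pi\le\Pi O_j^2\Pi$. This gives the bound on $B'$ and also $s'\le s$.

Choose the $e_a$ to be eigenvectors of $\Pi$. Then

$$v^\dagger C'v=\sum_a\|\mathcal P\Phi\mathcal P(ve_a^\dagger)\|_2^2\le\sum_a\|\Phi(\Pi ve_a^\dagger)\|_2^2=v^\dagger\Pi C\Pi v .$$

Finally, sum over $j$ the inequality

$$\|O_j\|_2^2-\|\Pi O_j\Pi\|_2^2\le\|(I-\Pi)O_j\|_2^2+\|O_j(I-\Pi)\|_2^2 .$$

This gives the lower bound on $s'$. ∎

### C. Proof of Theorem 2

Rescale the readout so that $s=d$, and put $H=h+2\|B-I\|_2^2$. By Theorem 1, it suffices to bound $H/d^2$ from below by each entry of the maximum in Eq. (4).

The inequality $\|O_iO_j+O_jO_i\|_2^2\ge0$ gives $\operatorname{tr}(O_iO_jO_iO_j)\ge-\operatorname{tr}(O_i^2O_j^2)$. By (S2) and (S3),

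$$h\ge t-\operatorname{tr}B^2\ge d^2/n-d-\|B-I\|_2^2 .$$

Thus $H/d^2\ge1/n-1/d$.

For the second entry, put $u=\sqrt{d/n}$. We must prove

$$H\ge du^4(1-12u).\tag{S7}$$

We may assume $u\le1/12$ and $H\le du^4$, since otherwise (S7) is immediate.

*Step 1: remove the large eigenvalues of $B$.* Let $\beta=1+u$, and let $\Pi_1$ be the spectral projector of $B$ onto $[0,\beta]$. Subscript 1 refers to the family compressed by $\Pi_1$. For $x>\beta$ we have $x\le\beta(x-1)^2/u^2$. Hence

$$\operatorname{tr}\big((I-\Pi_1)B\big)\le\frac{\beta}{u^2}\|B-I\|_2^2\le\frac{\beta du^2}2\le du^2 .$$

Lemma 2 gives

$$B_1\le\beta I,\qquad d(1-2u^2)\le s_1\le d,\qquad h_1\le du^4 .$$

*Step 2: bound $t_1$.* Suppose that $t_1>2du^2$. Then $h_1\le u^2t_1/2$, and the first bound of Lemma 1 gives

$$4d^2u^4(1-u^2/2)^3<t_1^2(1-u^2/2)^3\le2\beta s_1h_1\le2(1+u)d^2u^4 .$$

This is false for $u\le1/12$. Hence $\operatorname{tr}C_1=t_1\le2du^2$.

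*Step 3: remove the large eigenvalues of $C_1$.* Let $\gamma=2\beta u$, and let $\Pi_2$ be the spectral projector of $C_1$ onto $[0,\gamma]$. The rank of $I-\Pi_2$ is at most $t_1/\gamma\le du/\beta$, so $\operatorname{tr}((I-\Pi_2)B_1)\le du$. Compress the first compressed family by $\Pi_2$, and use subscript 2 for the result. Lemma 2 gives

$$B_2\le\beta I,\qquad C_2\le\gamma I,\qquad h_2\le H,\qquad \sigma:=s_2/d\ge1-2u-2u^2>\tfrac45 .$$

*Step 4: apply the sharp bound.* By (S3), $t_2\ge\sigma^2du^2$, and so $h_2/t_2\le2u^2$. Since $\beta+2\gamma/\beta=1+5u$, the second bound of Lemma 1 gives

$$H\ge h_2\ge\frac{t_2^2(1-2u^2)^3}{s_2(1+5u)}\ge du^4\,\frac{\sigma^3(1-2u^2)^3}{1+5u}\ge du^4(1-11u-12u^2).$$

As $12u^2\le u$, this proves (S7). ∎

## III. Details on the optimal readouts

### A. Proof of Theorem 3

For $z\ne w$ in $\mathbb F_{q^2}$,

$$\Omega(v_z,v_w)=(z+w)(\bar z+\bar w)\ne0,\qquad\Omega(v_\infty,v_z)=1 .$$

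The $q^2+1$ vectors therefore span distinct lines. Thus $|S_q|=(q-1)(q^2+1)$, which gives the width.

Fix $v\in S_q$. The sum of $(-1)^{\omega(v,v')}$ over the nonzero vectors $v'$ of its own line is $q-1$. Over each of the other $q^2$ lines the sum is $-1$, since it is a nontrivial additive character summed over $\mathbb F_q\setminus\{0\}$. The factors $D$ do not affect commutation. Hence

$$\bar\chi=\frac{q-1-q^2}{(q-1)(q^2+1)},\qquad\frac1n+\frac{\bar\chi}d=\frac1{d(q^2+1)} ,$$

and Eq. (3) gives Eq. (6). ∎

When $d=q^2$ the variance vanishes. Continuity and (S5) then give

$$\sum_{v\in S_q}(x^\dagger P_vx)^2=(q-1)|x|^4\qquad\text{for all }x\in\mathbb C^{q^2}.\tag{S8}$$

### B. Proof of Theorem 4

(a) For $n\le d-1$, take $n$ distinct nonidentity strings of $I$ and $Z$. Equation (3) gives $\nu=\kappa_d\big(\frac1n+\frac1{d+1}\big)$. When $n/d\to0$, both this and the first lower bound in Eq. (4) equal $(2+o(1))/n$.

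(b) For the upper bound there are three cases.

- If $n\le d-1$, the readout in (a) has $\nu\le4/n$.
- If $d\le n<2d$, use all $d-1$ such strings. Then $\nu=4d^2/((d-1)(d+2)(d+3))\le4/d\le16d/n^2$.
- If $2d\le n\le d^{3/2}$, let $q$ be the largest power of two not exceeding $n/d$. Then $4\le q^2\le d$. The ovoid readout has width at most $qd\le n$, and $\nu\le2/(dq^2)\le8d/n^2$.

For the lower bound, let $A=\lceil(12/\epsilon)^2\rceil$ and assume $(1-\epsilon)\sqrt d\ge A$.

- If $n\le d/4$, the bracket in Eq. (4) is at least $1/n-2/d\ge1/(2n)$.
- If $Ad\le n\le(1-\epsilon)d^{3/2}$, then $d^{-2}\le(1-\epsilon)^2d/n^2$. The bracket is therefore at least $\epsilon(1-\epsilon)d/n^2$.
- If $d/4<n<Ad$, monotonicity gives $\nu_*(n,d)\ge\nu_*(Ad,d)\ge\kappa_d\,\epsilon(1-\epsilon)/(4A^2n)$.

(c) Here $n=qd(1+O(1/q))$. The bracket in Eq. (4), the bracket in Eq. (6), and $d/n^2-1/d^2$ are all of the form

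$$\frac1{dq^2}\Big(1-\frac{q^2}d+O(q^{-1/2})\Big).$$

Since $d$ and $q^2$ are powers of two with $d>q^2$, we have $q^2/d\le1/2$. The three quantities thus agree up to a factor $1+O(q^{-1/2})$. Finally, $\kappa_d=2+O(1/d)$. ∎

## IV. Details on the Gaussian width

### A. The lower bound in Theorem 5

Rescale a Gaussian readout so that $Q=1$. Then $s=d(d+1)$ by (S5). Let $T=G+\Phi-\mathcal R_I-\mathcal S_I$. For every $v\in\mathbb C^d$,

$$\sum T_{ab,a'b'}\,\bar v_av_bv_{a'}\bar v_{b'}=2\sum_j(v^\dagger O_jv)^2-2|v|^4=0 .$$

By (S1), the entries of $T$ are symmetric under $b\leftrightarrow a'$ and under $a\leftrightarrow b'$. Comparing coefficients gives $T=0$, that is,

$$\Phi(X)=X+\operatorname{tr}(X)I-G(X).\tag{S9}$$

Put $\mu=n/(d+1)$. The claimed bound is equivalent to $\mu^2+3\mu\ge d$, so we may assume $\mu<d/3$. In particular $n<d^2-1$.

The map $G$ annihilates $I$ and has rank at most $n$. On traceless matrices, list its eigenvalues as $g_1,\dots,g_n\ge0$ followed by $d^2-1-n$ zeros. The mean of the $g_j$ is $s/n=d/\mu>3$. Equations (5) and (S9) give

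$$0\le\operatorname{Tr}\Phi^3=(d+1)^3+(d^2-1-n)-\sum_{j=1}^n(g_j-1)^3 .$$

Let $y=d/\mu-1>2$. For $x\ge-1$,

$$x^3-y^3-3y^2(x-y)=(x-y)^2(x+2y)\ge0 .$$

Taking $x=g_j-1$ and summing gives $\sum_j(g_j-1)^3\ge ny^3$. Therefore

$$0\le(d+1)^3+d^2-1-n-ny^3=\frac{d^2(d+1)}{\mu^2}\,(\mu^2+3\mu-d).$$

This proves the bound. ∎

### B. The upper bounds in Theorem 5

For $d=4^m$, use (S8). For general $d$, let $q$ be the least power of two with $q^2\ge d$. Then $2\le q\le d$ and $q<2\sqrt d$. Write $d=aq+r$ with $1\le a\le q$ and $0\le r<q$.

The line $L=\{(0,0,\lambda):\lambda\in\mathbb F_q\}$ is isotropic and disjoint from $S_q$. The strings $P_w$ with $w\in L$ have $q$ joint eigenspaces, each of dimension $q$. The projector $\Pi$ onto the sum of $a$ of these spaces is a linear combination of those strings. Hence $\operatorname{tr}(\Pi P_v)=0$ for $v\in S_q$. By (S8), the compressions of the $P_v$ to the range of $\Pi$ form a Gaussian readout on $\mathbb C^{aq}$ of width at most $q^3$. This settles the case $r=0$.

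If $r\ge1$, write $\psi=(x,y)\in\mathbb C^{aq}\oplus\mathbb C^r$ and put $\theta=r/(aq)<1$. Take the following traceless Hermitian forms.

1. The readout just constructed on $x$, scaled so that its squares sum to $(1-\theta^2/r)|x|^4$.
2. An orthonormal basis of the $r^2-1$ traceless Hermitian forms in $y$. Their squares sum to $(1-1/r)|y|^4$.
3. The single form $(|y|^2-\theta|x|^2)/\sqrt r$.
4. The $2aqr$ forms $\operatorname{Re}\bar x_iy_j$ and $\operatorname{Im}\bar x_iy_j$, scaled so that their squares sum to $(2+2\theta/r)|x|^2|y|^2$.

The squares of all these forms add up to $(|x|^2+|y|^2)^2$. Their number is at most

$$q^3+r^2+2aqr\le q^3+2dq\le12d^{3/2}.$$

This completes the proof of Theorem 5. ∎

## V. Details on two inputs

We prove Theorem 6. Let $\psi$ and $\varphi$ be independent Haar states. Conditioned on their fidelity $F$, the pair of rays is a Haar rotation of any fixed pair with that fidelity. Thus $\nu_2(F)=\operatorname{Var}(K\mid F)/(\mathbb EQ)^2$.

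By (S5), $\mathbb EK^2=t/(d(d+1))^2$. By Schur's lemma, the unitary average of $G$ is $s/(d^2-1)$ times the projector onto traceless matrices. Hence

$$\mathbb E(K\mid F)=\frac{s\,(F-1/d)}{d^2-1}.$$

The fidelity has density $(d-1)(1-F)^{d-2}$, so

$$\mathbb E(F-1/d)^2=\frac{d^2-1}{d^2(d+1)^2},\qquad\mathbb E(1-F)^2=\frac{d-1}{d+1}.$$

It follows that

$$\mathbb E_F\,\nu_2(F)=\frac{\mathbb EK^2-\mathbb E\big[\mathbb E(K\mid F)^2\big]}{(\mathbb EQ)^2}=\frac t{s^2}-\frac1{d^2-1}=\Delta .$$

The lower bound on $\Delta$ is (S3).

Now suppose that $Q$ is constant. Up to a phase, write $\varphi=\sqrt F\,\psi+\sqrt{1-F}\,\xi$ with $\xi$ a unit vector orthogonal to $\psi$. Differentiating $Q(\psi\cos\alpha+\xi\sin\alpha)$ at $\alpha=0$ gives

$$\sum_jf_j(\psi)\operatorname{Re}\langle\xi|O_j|\psi\rangle=0 .$$

Therefore $K(\psi,\varphi)=FQ+(1-F)K(\psi,\xi)$, and the same identity holds after any rotation $U$. Thus $\nu_2(F)=(1-F)^2\nu_2(0)$. Averaging over $F$ gives $\nu_2(0)=\frac{d+1}{d-1}\Delta$.

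Finally, suppose that the values $z,z'$ of one preactivation at two states with $F<1$ are jointly Gaussian. Equation (1) forces $Q$ to be constant. Conditional Wick contraction then gives

$$0=\mathbb E_{\rm conn}(z\,z\,z'z')=2(C_W/n)^2\operatorname{Var}K(U\psi,U\varphi).$$

Hence $\Delta=0$, and so $n\ge d^2-1$. ∎
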